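# Mutual information between sojourn sets of temporally rough spatiotemporal Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatiotemporal Gaussian random field is monitored at two sites, and only the times at which it exceeds a threshold are recorded. We determine, up to constants, the Shannon mutual information between the two records. We assume that the trajectories consist of a common part and independent individual parts, with covariances comparable to Matérn kernels of indices $\beta$ and $\alpha$ respectively, where $0<\alpha\le\beta<1$. For any set $\mathcal T\subset[0,1)$ of observation times, the information is of order $\gamma^2\sum_j2^{-j(4\beta-2\alpha)}n_j(\mathcal T)$. Here $\gamma>0$ is the correlation between the sites, and $n_j(\mathcal T)$ counts the dyadic intervals of length $2^{-j}$ that meet $\mathcal T$. The same series decides finiteness for step-function subordination of any Hermite rank, including Chi-Square sojourn sets. In the long-range dependent Gneiting model of Cauchy type with temporal exponent $\alpha<1$, the Gaussian trajectories on a bounded time interval share infinite information at every distance. Their sojourn sets share finite information if and only if $\alpha>1/2$, and it is then of order $\gamma^2$ at large distances.

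## 1 Introduction

Excursion and sojourn sets are basic tools in the geometrical analysis of random fields. Under long-range dependence (LRD), their volumes are studied through the Hermite or Laguerre expansion of an indicator function (see, e.g., Ivanov and Leonenko, 1989; Leonenko et al., 2017). Angulo and Ruiz-Medina (2022) proposed to describe such subordinated fields by the decay of mutual information between distant sites. They state power-law bounds for single values of Lancaster–Sarmanov fields and of their finite-valued transforms. In the spatiotemporal case they attach a curve to each site, and study by simulation an information operator built from projections of the curves, using the covariances of Gneiting (2002).

Combining their two ingredients, thresholding and curves, raises a question that does not seem to have been asked. *How much information do the sojourn sets $\{t:X(\mathbf x,t)\ge\nu\}$ and $\{t:X(\mathbf y,t)\ge\nu\}$ share over a bounded time window? Is it finite at all?*

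Comparison with the Gaussian curves gives no answer. Gneiting covariances are typically as rough in time at a nonzero spatial lag as at lag zero (Stein, 2005), and this makes the information between the curves infinite. Each sojourn set also has infinite entropy.

We show that the answer depends on the temporal roughness. Consider the Gneiting model (12) below, with temporal exponent $\alpha\in(0,1)$ and spatial correlation of order $r^{-\varrho}$, $0<\varrho<d$. If two sites at distance $r\ge1$ are observed at $n\ge2$ equally spaced times of $[0,1)$, the mutual information has the following orders, uniformly in $r$ and $n$.

| | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| Gaussian values | $r^{-2\varrho}n$ | $r^{-2\varrho}n$ | $r^{-2\varrho}n$ |
| Threshold indicators | $r^{-2\varrho}n^{1-2\alpha}$ | $r^{-2\varrho}\ln n$ | $r^{-2\varrho}$ |

Heuristically, a trajectory crosses the threshold in a given interval of length $\varepsilon$ with probability about $\varepsilon^\alpha$. Both trajectories therefore cross in about $\varepsilon^{2\alpha-1}$ such intervals, and each of these contributes about the squared correlation. The second row is a case of Theorems 1 and 2, which cover arbitrary sets of times and general step functions under a comparison with Matérn kernels (Assumption I). The two bounds match in their dependence on the observation times for every Hermite rank. They match in their dependence on the correlation for rank one.

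The closest earlier results are of three kinds. Gelfand and Yaglom (1959) computed the information between Gaussian spaces, and Norros and Saksman (2009) obtained its decay for distant windows of fractional Brownian increments. These methods require linear observations. For one-bit data, the arcsine law (Van Vleck and Middleton, 1966) and the weak-signal expansions of Mezghani et al. (2017) concern a fixed finite number of variables. Rivera and Vanneuville (2019) and Beliaev et al. (2020) bound covariances of topological events for excursion sets of smooth fields. Our bounds concern the whole $\sigma$-fields generated by the sets, and are uniform in the sampling design.

The upper bound borrows two ideas. One is to control a divergence by the probability that an exploration reads each coordinate, as in percolation theory (Dewan and Muirhead, 2023; see also Schramm and Steif, 2010). The other is the transport along the Ornstein–Uhlenbeck flow of Otto and Villani (2000) and Kim and Milman (2012).

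Section 2 introduces the fields and the information measures. The general bounds are proved in Section 3 and applied to the Gneiting class in Section 4. Section 5 lists the questions left open.

## 2 Preliminaries

### 2.1 Subordinated random field class

Let $X=\{X(\mathbf x,t):\mathbf x\in\mathbb R^d,\ t\in\mathbb R\}$ take values in $\mathbb R^p$. Its components are independent centered Gaussian fields with unit variance and covariance $R(\|\mathbf x-\mathbf y\|,|t-s|)$. Fix two sites $\mathbf x,\mathbf y$ at distance $r>0$, and write
$$\gamma=\gamma(r)=R(r,0),\qquad K_r(s,t)=R(r,|t-s|).$$
We take the time window to be the unit interval. For kernels on $[0,1]$, and for matrices, $K\preceq K'$ means that $K'-K$ is positive semidefinite. The Matérn kernel of index $\zeta$ is
$$M_\zeta(s,t)=\int_{\mathbb R}e^{i\omega(t-s)}(1+\omega^2)^{-\zeta-1/2}\,d\omega .$$

**Assumption I.** We have $\gamma>0$ and, for some $0<\alpha\le\beta<1$ and $A\ge1$,
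$$A^{-1}\gamma M_\beta\preceq K_r\preceq A\gamma M_\beta,\qquad A^{-1}M_\alpha\preceq K_0-K_r\preceq AM_\alpha .$$

In particular $K_0\preceq2AM_\alpha$. Since only the joint law matters, we may write
$$X(\mathbf x,\cdot)=Z+U,\qquad X(\mathbf y,\cdot)=Z+U'\quad\text{on }[0,1]. \tag{1}$$
Here $Z,U,U'$ are independent Gaussian processes with independent components. The components of $Z$ have covariance $K_r$, and those of $U$ and $U'$ have covariance $K_0-K_r$.

A *step function* is a Borel map $g:\mathbb R^p\to\mathbb R$ that takes finitely many values, is not almost everywhere constant, and is constant on each connected component of $\mathbb R^p\setminus\Gamma$. Here $\Gamma$ is a finite union of hyperplanes and spheres, so it is a finite set when $p=1$.

Let $N$ be standard normal in $\mathbb R^p$. The *Hermite rank* $m$ of $g$ is the least $m\ge1$ such that $y\mapsto Eg(N+y)$ has a nonzero derivative of order $m$ at $0$. Gaussian sojourn sets correspond to $p=1$ and $g=1_\nu:=1_{[\nu,\infty)}$, with $m=1$. Chi-Square sojourn sets correspond to $g(u)=1\{|u|^2\ge\nu\}$, $\nu>0$, with $m=2$.

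In Sections 2 and 3, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,A,p$ and $g$ (with its set $\Gamma$). The symbol $\asymp$ means two-sided comparison up to such constants.

### 2.2 Information and complexity measures

We write $KL$ for Kullback–Leibler divergence and $I(S;S')=KL(P_{S,S'}\|P_S\otimes P_{S'})$ for Shannon mutual information. For a nonempty set $\mathcal T\subset[0,1)$, let
$$\mathcal I_g(r,\mathcal T)=\sup_{F\subset\mathcal T\text{ finite}}I\Big(\big(g(X(\mathbf x,t))\big)_{t\in F};\big(g(X(\mathbf y,t))\big)_{t\in F}\Big).$$
This is the mutual information between the $\sigma$-fields generated by the two subordinated trajectories on $\mathcal T$ (Pinsker, 1964).

Let $n_j(\mathcal T)$ be the number of dyadic intervals $[k2^{-j},(k+1)2^{-j})$ that meet $\mathcal T$. We measure the complexity of $\mathcal T$ by
$$\Lambda_s(\mathcal T)=\sum_{j\ge0}2^{-js}n_j(\mathcal T)\in[1,\infty],\qquad s>0 .$$
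It equals the supremum of $\Lambda_s(F)$ over finite $F\subset\mathcal T$.

### 2.3 Faber–Schauder coordinates

For a function $f$ on $[0,1]$ and a dyadic interval $J=[l_J,l_J+|J|)\subset[0,1)$, put
$$\xi_J(f)=|J|^{-\alpha}\Big(f\big(l_J+\tfrac12|J|\big)-\tfrac12f(l_J)-\tfrac12f(l_J+|J|)\Big).$$
We add two coordinates, $\xi_{[0,2)}(f)=2^{-\alpha}(f(1)-f(0))$ and $\xi_\circ(f)=f(0)$, and set $|\circ|=1$. Let $h_J$ be the tent function of height one on $J$. At each dyadic $t\in[0,1)$,
$$f(t)=\xi_\circ(f)+\sum_J|J|^\alpha\xi_J(f)h_J(t). \tag{2}$$

The reproducing kernel Hilbert space of $M_\zeta$ on $[0,1]$ is the Sobolev space $H^{\zeta+1/2}(0,1)$ of restrictions from $\mathbb R$. We use the following fact (Triebel, 2010, Theorem 3.1). For $0<\zeta<1$, the above coefficient map, with $\zeta$ in place of $\alpha$, is an isomorphism $T_\zeta$ of $H^{\zeta+1/2}(0,1)$ onto $\ell^2$.

**Lemma 1.** *Under Assumption I there is $\sigma=\sigma(\alpha,A)>0$ such that the following hold.*

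*(a) The kernel $K_0-K_r-\sigma^2$ is positive semidefinite.*

*(b) Any finite family of coordinates of a component of $U$ has covariance matrix between $\sigma^2\mathrm{Id}$ and $C\,\mathrm{Id}$.*

*(c) For a component of $Z$, the corresponding covariance matrix has entries $\Sigma_{LQ}=(|L||Q|)^{\beta-\alpha}\,\Xi_{LQ}$, where $0\preceq\Xi\preceq C\gamma\,\mathrm{Id}$.*

*Proof.* The constant function $1$ belongs to $H^{\alpha+1/2}(0,1)$, so the constant kernel $1$ is $\preceq CM_\alpha$. This gives (a). The $\zeta$-normalized coordinates of a process with covariance $M_\zeta$ have covariance operator $T_\zeta T_\zeta^*$, which is bounded above and below. Taking $\zeta=\alpha$ gives (b), and taking $\zeta=\beta$ gives (c). ∎

Since $\Gamma$ is a finite union of hyperplanes and spheres, we also have
$$\sup_{y\in\mathbb R^p}P\big(\operatorname{dist}(y+\sigma N,\Gamma)\le s\big)\le Cs,\qquad s>0. \tag{3}$$

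## 3 Methodology: two-sided mutual information bounds

### 3.1 Lower bound from joint crossings

**Theorem 1.** *Under Assumption I, for every step function $g$ of Hermite rank $m$ and every nonempty $\mathcal T\subset[0,1)$,*
$$\mathcal I_g(r,\mathcal T)\ge c\,\gamma^{2m}\Lambda_{4\beta-2\alpha}(\mathcal T).$$

*Proof.* It suffices to treat finite $\mathcal T$. Enumerate it as $t_1,\dots,t_n$, so that each $t_i$ with $i\ge2$ is a point farthest from $\{t_1,\dots,t_{i-1}\}$. Call this distance $\delta_i$, let it be attained at $t_{\pi(i)}$ with $\pi(i)<i$, and set $\delta_1=1$.

The $\delta_i$ are nonincreasing. Every point of $\mathcal T$ lies at distance less than $2^{-j}$ from some $t_i$ with $\delta_i\ge2^{-j}$. Hence $n_j(\mathcal T)\le3\,\#\{i:\delta_i\ge2^{-j}\}$, and summing over $j$ gives
$$\Lambda_{4\beta-2\alpha}(\mathcal T)\le C\sum_i\delta_i^{4\beta-2\alpha}. \tag{4}$$

*Step 1: martingale differences.* The function $g$ is a linear combination of the indicators of its level sets. So there are a level set $G$ and a unit vector $e\in\mathbb R^p$ with
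$$\kappa:=\frac{d^m}{db^m}P(N+be\in G)\Big|_{b=0}\ne0 .$$
Write $X_i=X(\mathbf x,t_i)$ and $s_i=1_G(X_i)$. Fix $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$, and let $\phi_i(t)=\phi((t-t_i)/\delta_i)$. For a bounded measurable function $f$ of $(X_1,\dots,X_n)$, define
$$\ell_i(f)=\partial_a\partial_b^{m-1}E f\big((X_k+(a\phi_i(t_k)+b)e)_{k\le n}\big)\Big|_{a=b=0}.$$
The derivatives exist because the Gaussian vector is nondegenerate. We have $\ell_i(s_i)=\kappa$. Since $\phi_i(t_k)=0$ for $k<i$, the functional $\ell_i$ vanishes on functions of $X_1,\dots,X_{i-1}$.

For $i\ge2$,
$$s_i-s_{\pi(i)}=s_i(1-s_{\pi(i)})-s_{\pi(i)}(1-s_i).$$
Thus one of the two crossing indicators on the right, which we call $\chi_i$, satisfies $|\ell_i(\chi_i)|\ge|\kappa|/2$. Put $\chi_1=s_1$ and
$$d_i=\chi_i-E[\chi_i\mid s_1,\dots,s_{i-1}].$$
Then $|d_i|\le1$ and $|\ell_i(d_i)|\ge|\kappa|/2$.

Let $d_i'$ be the same function of the observations at $\mathbf y$, and let $\psi_i=E[d_i\mid Z]$. Given $Z$, the two trajectories are independent and identically distributed. Therefore
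$$a_i:=E[d_id_i']=E\psi_i^2 .$$

*Step 2: a lower bound for $a_i$.* By (1), the shift in the definition of $\ell_i$ can be applied to $Z$. Scaling gives $\|\phi_i\|^2_{H^{\beta+1/2}}\le C\delta_i^{-2\beta}$. By Assumption I, the squared Cameron–Martin norms of $\phi_ie$ and of the constant $e$, relative to $Z$, are then at most $C\gamma^{-1}\delta_i^{-2\beta}$ and $C\gamma^{-1}$.

Differentiating the Cameron–Martin density gives $\ell_i(d_i)=E[\psi_iH]$. Here $H$ is the Wick product of the $m$ Gaussian variables associated with $\phi_ie,e,\dots,e$. Its second moment is at most $m!$ times the product of their variances, so $EH^2\le C\gamma^{-m}\delta_i^{-2\beta}$. By Cauchy–Schwarz,
$$a_i\ge c_1\gamma^m\delta_i^{2\beta}. \tag{5}$$

*Step 3: a fourth moment.* If $i\ge2$ and $\chi_i=1$, the segment from $X_{\pi(i)}$ to $X_i$ meets $\Gamma$. Hence $\operatorname{dist}(X_i,\Gamma)\le|X_i-X_{\pi(i)}|$.

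By Lemma 1(a), $U$ is the sum of a constant $\sigma N$ and an independent process. The increment $X_i-X_{\pi(i)}$ does not involve this constant. Integrating over it first and using (3), we get
$$E[\chi_i\mid Z]\le C\,E\big[|X_i-X_{\pi(i)}|\,\big|\,Z\big].$$
Since $K_0\preceq2AM_\alpha$, it follows that $E\big(E[\chi_i\mid Z]^2\big)\le C\delta_i^{2\alpha}$. This is trivial for $i=1$. Now $d_i^2\le|d_i|\le2\chi_i-d_i$, so
$$E[d_i^2d_i'^2]=E\big(E[d_i^2\mid Z]^2\big)\le E\big(2E[\chi_i\mid Z]-\psi_i\big)^2\le C_1\delta_i^{2\alpha}+2a_i. \tag{6}$$
We may take $C_1\ge c_1$.

*Step 4: conclusion.* Let $\lambda_i=c_1\gamma^m\delta_i^{2\beta-2\alpha}/(4C_1)\le1/4$, and let $\Pi=\prod_i(1+\lambda_id_id_i')$. Under the product of the laws of the two records, the $d_id_i'$ are martingale differences, so $\Pi$ has mean one. Jensen's inequality then gives $\mathcal I_g(r,\mathcal T)\ge E\ln\Pi$, the expectation being under the joint law. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, then (6) and (5),
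$$\mathcal I_g(r,\mathcal T)\ge\sum_i\Big(\tfrac12\lambda_ia_i-C_1\lambda_i^2\delta_i^{2\alpha}\Big)\ge\frac{c_1^2\gamma^{2m}}{16C_1}\sum_i\delta_i^{4\beta-2\alpha}.$$
Together with (4), this proves the theorem. ∎

### 3.2 Upper bound from exploration and transport

We first show that a record has sensitivity only of order $|J|^\alpha$ to the coordinate $J$ of the common part. This estimate is then used once at each site.

Fix a nonempty set $F\subset2^{-n}\mathbb Z\cap[0,1)$. Let $\mathcal J$ consist of $[0,2)$ and the dyadic intervals $J\subset[0,1)$ with $|J|>2^{-n}$ that meet $F$. Put $\mathcal J^\circ=\mathcal J\cup\{\circ\}$. For $u\in(\mathbb R^p)^{\mathcal J^\circ}$, define
$$f_u=u_\circ+\sum_{J\in\mathcal J}|J|^\alpha u_Jh_J,\qquad \mathcal S(u)=\big(g(f_u(t))\big)_{t\in F}.$$
By (2), the record on $F$ of a trajectory with coordinates $u$ is $\mathcal S(u)$.

For $J,L\in\mathcal J$, set
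$$w_{JL}=\begin{cases}(|L|/|J|)^{3\alpha/4},&L\subseteq J,\\ (|J|/|L|)^{3(1-\alpha)/4},&L\supseteq J,\\ 0,&\text{otherwise.}\end{cases}$$
Set also $w_{\circ\circ}=1$ and $w_{\circ J}=w_{J\circ}=0$. For $J\in\mathcal J^\circ$, define the seminorm $\|u\|_J=\max_Lw_{JL}|u_L|$.

**Lemma 2.** *The following hold, with constants independent of $F$ and $n$.*

*(a) $\sum_J|J|^\alpha w_{JL}^2\le C|L|^\alpha$.*

*(b) There is $B=B(\alpha)$ with $|f_u(t)-f_u(l_J)|\le B|J|^\alpha\|u\|_J$ for $t\in J\in\mathcal J$.*

*(c) If $Y$ is a centered Gaussian vector whose coordinate variances are bounded by a constant, then $E\|Y\|_J^4\le C$.*

*(d) Every $C^1$ path $(y_\theta)$ from $u$ to $v$ satisfies*
$$(1+\|u\|_J+\|v\|_J)\,\|u-v\|_J\le16\int(1+\|y_\theta\|_J)\,\|\dot y_\theta\|_J\,d\theta .$$

*Proof.* (a) The case $L=\circ$ is trivial. Otherwise, the ancestor of $L$ of length $2^k|L|$ contributes $2^{-k\alpha/2}|L|^\alpha$. The at most $2^k$ descendants of length $2^{-k}|L|$ together contribute at most $2^{-k(1-\alpha)/2}|L|^\alpha$.

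(b) The function $h_L$ is $2/|L|$-Lipschitz. So the ancestor of $J$ of length $2^k|J|$ contributes at most $2\cdot2^{-k(1-\alpha)/4}|J|^\alpha\|u\|_J$. For $L\subseteq J$ we have $h_L(l_J)=0$. At most one such $L$ of length $2^{-k}|J|$ contains $t$, and it contributes at most $2^{-k\alpha/4}|J|^\alpha\|u\|_J$.

(c) The maximum of $2^k$ of the variables $|Y_L|$ has $L^4$ norm at most $C\sqrt{k+1}$. The weights decay geometrically with the number $k$ of generations.

(d) By symmetry, suppose $\|u\|_J\ge\|v\|_J$, and put $\ell=\|u-v\|_J\le2\|u\|_J$. The path has length at least $\ell$ in this seminorm. On its initial part of length $\ell/4$ we have $\|y_\theta\|_J\ge\|u\|_J/2$. The integral is therefore at least $\frac\ell4(1+\frac12\|u\|_J)$. ∎

**Lemma 3.** *Let $u,v\in\mathbb R^p$ and $\lambda>0$. The divergence between the laws of $\xi1\{|\xi|\ge\lambda\}$ for $\xi=u+\sigma N$ and for $\xi=v+\sigma N$ is at most*
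$$C(1+|u|+|v|)^2\lambda^{-2}|u-v|^2 .$$

*Proof.* By data processing, the divergence is at most $|u-v|^2/(2\sigma^2)$. We may therefore assume $\lambda>2(1+|u|+|v|)$. With $q(y)=P(|y+\sigma N|<\lambda)$ and $\xi=u+\sigma N$, the divergence equals $k(v)$, where
$$k(y)=E\Big[1_{\{|\xi|\ge\lambda\}}\frac{|\xi-y|^2-|\xi-u|^2}{2\sigma^2}\Big]+q(u)\ln\frac{q(u)}{q(y)} .$$
For $|y|\le\lambda/2$ we have $q(y)\ge P(\sigma|N|<1)$. On the same ball, $1-q$ and its first two derivatives are bounded by
$$C\,E\big[(1+|N|^2)1_{\{\sigma|N|\ge\lambda/2\}}\big]\le C\lambda^{-2}.$$
Hence $\nabla^2k=(1-q(u))\sigma^{-2}\mathrm{Id}-q(u)\nabla^2\ln q$ has norm at most $C\lambda^{-2}$ there. Since $k$ attains its minimum $0$ at $u$, Taylor's formula finishes the proof. ∎

Let $\varepsilon$ be standard normal in $(\mathbb R^p)^{\mathcal J^\circ}$, and let $P_u$ be the law of $\mathcal S(u+\sigma\varepsilon)$. We discard the values of $\mathcal S$ whose preimages are Lebesgue-null. Each $P_u(s)$ is then positive and smooth in $u$, with bounded derivatives of every order.

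**Lemma 4.** *For all $u$ and $v$,*
$$KL(P_u\|P_v)\le C\sum_{J\in\mathcal J^\circ}|J|^\alpha(1+\|u\|_J+\|v\|_J)^2|u_J-v_J|^2. \tag{7}$$
*Consequently, for all $u$ and $h$,*
$$\sum_sP_u(s)\langle h,\nabla_u\ln P_u(s)\rangle^2\le C\sum_{J\in\mathcal J^\circ}|J|^\alpha(1+\|u\|_J)^2|h_J|^2. \tag{8}$$

*Proof.* For a vector $\xi$ and $J\in\mathcal J$, put $b_J=|J|^{-\alpha}\operatorname{dist}(f_\xi(l_J),\Gamma)$. This depends only on $\xi_\circ$ and on the $\xi_L$ with $L\supsetneq J$.

*The exploration.* First read $\xi_\circ$, then visit $[0,2)$. A visit to $J$ proceeds as follows, with all lists taken in a fixed order.

1. If $b_J\ge1$, ask for each $L\subseteq J$ in $\mathcal J$ whether $Bw_{JL}|\xi_L|<b_J$.
2. If $b_J\ge1$ and $B\|\xi\|_J<b_J$, declare $J$ *closed* and end the visit. This can be decided, because the coordinates of the strict ancestors of $J$ have been read.
3. Otherwise read $\xi_J$, and visit those halves of $J$ that belong to $\mathcal J$.

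If $J$ is closed, Lemma 2(b) shows that $g\circ f_\xi$ equals the known value $g(f_\xi(l_J))$ throughout $J$. If $t\in F$ lies in no closed interval, then every coordinate entering $f_\xi(t)$ has been read. So the transcript of questions and answers determines $\mathcal S(\xi)$.

*Decomposition by coordinates.* Let $\xi=u+\sigma\varepsilon$. Each question, including a reading, concerns a single coordinate. Under either mean $u$ or $v$, the coordinates therefore remain independent given any initial part of the transcript. Each is conditioned only on the answers about itself.

The chain rule writes the divergence between the two transcript laws as an expected sum with one term per question. The term for a question about $\xi_J$ is determined by that question and by the earlier questions and answers about $\xi_J$. Group the terms by coordinate, and apply the chain rule again with the other coordinates $\xi_{-J}$ frozen. This gives
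$$KL(P_u\|P_v)\le\sum_{J\in\mathcal J^\circ}E\,k_J(\xi_{-J}),$$
where $k_J(\xi_{-J})$ is the divergence between the transcript laws when $\xi_{-J}$ is frozen and the mean of $\xi_J$ is $u_J$ or $v_J$. We always have $k_J\le|u_J-v_J|^2/(2\sigma^2)$, which suffices for $J=\circ$.

*One coordinate.* For $J\in\mathcal J$, define, with $\min\emptyset=\infty$,
$$\Omega_J=\Big\{b_J\ge1,\ B\max_{L\ne J}w_{JL}|\xi_L|<b_J\Big\},\qquad \lambda_J=\min_{Q\supseteq J,\ b_Q\ge1}\frac{b_Q}{Bw_{QJ}} .$$
Both depend only on $\xi_{-J}$.

Suppose that $\Omega_J$ holds and $|\xi_J|<\lambda_J$. Then every question of type 1 about $\xi_J$ is answered yes, and $J$ is closed if it is visited. Thus $\xi_J$ is never read, and the transcript is the same for all such $\xi_J$. On $\Omega_J$, the transcript is therefore a function of $\xi_{-J}$ and $\xi_J1\{|\xi_J|\ge\lambda_J\}$. By Lemma 3,
$$Ek_J\le C|u_J-v_J|^2\Big(P(\Omega_J^c)+(1+|u_J|+|v_J|)^2E\lambda_J^{-2}\Big).$$

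Condition on all coordinates except $\xi_\circ$. By (3), the event $\{b_Q\le s\}$ has conditional probability at most $Cs|Q|^\alpha$. Since $\|\xi\|_J$ does not involve $\xi_\circ$, Lemma 2(c) gives
$$P(\Omega_J^c)\le P(b_J\le1+B\|\xi\|_J)\le C|J|^\alpha(1+\|u\|_J).$$
Likewise $E[b_Q^{-2}1_{\{b_Q\ge1\}}]\le\int_1^\infty2s^{-3}P(b_Q\le s)\,ds\le C|Q|^\alpha$. By Lemma 2(a),
$$E\lambda_J^{-2}\le C\sum_{Q\supseteq J}w_{QJ}^2|Q|^\alpha\le C|J|^\alpha .$$
As $|u_J|\le\|u\|_J$, this proves (7). To obtain (8), take $v=u+\tau h$, divide by $\tau^2$, and let $\tau\to0$. ∎

From now on, $Z$ denotes the vector of coordinates of the common part. Each of its $p$ components has the covariance matrix $\Sigma$ of Lemma 1(c). By Lemma 1(b), the two records on $F$ can be written as
$$S=\mathcal S(Z+W+\sigma\varepsilon),\qquad S'=\mathcal S(Z+W'+\sigma\varepsilon'). \tag{9}$$
The five centered Gaussian vectors are independent, $\varepsilon$ and $\varepsilon'$ are standard, and all coordinate variances are at most $C$.

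The next lemma moves $Z$ slightly so as to make it independent of $S'$.

**Lemma 5.** *There is a random $C^1$ path $(Y_\theta)_{0\le\theta\le\pi/2}$, determined by $(Z,S')$, such that $Y_0=Z$, and $Y_{\pi/2}$ has the law of $Z$ and is independent of $S'$. Moreover, for all $J,L\in\mathcal J^\circ$ and all $\theta$,*
$$E\big[(1+\|Y_\theta\|_J)^2|\dot Y_{\theta,L}|^2\big]\le C\sum_{Q\in\mathcal J^\circ}|Q|^\alpha\Sigma_{LQ}^2. \tag{10}$$

*Proof.* Let $\bar Z$ be a copy of $Z$, independent of everything else, and put $Z_\theta=Z\cos\theta+\bar Z\sin\theta$. Then $Z_\theta$ and $\dot Z_\theta$ are independent copies of $Z$, and $Z=Z_\theta\cos\theta-\dot Z_\theta\sin\theta$. Hence
$$v_\theta(y,s):=E[\dot Z_\theta\mid Z_\theta=y,\ S'=s]=\frac{E\big[\bar Z\,P_{y\cos\theta-\bar Z\sin\theta+W'}(s)\big]}{E\big[P_{y\cos\theta-\bar Z\sin\theta+W'}(s)\big]},$$
which is smooth in $(\theta,y)$. Let $V=\nabla_u\ln P_u(S')$, evaluated at $u=Z+W'$. Gaussian integration by parts in the numerator gives
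$$v_\theta(Z_\theta,S')=-\sin\theta\;E[\Sigma V\mid Z_\theta,S'], \tag{11}$$
where $(\Sigma V)_L=\sum_Q\Sigma_{LQ}V_Q$.

Fix $s$, and let $\mu_\theta$ be the law of $Z_\theta$ given $S'=s$. Differentiating expectations of test functions shows that this weakly continuous family solves
$$\partial_\theta\mu_\theta+\operatorname{div}\big(v_\theta(\cdot,s)\mu_\theta\big)=0 .$$
Also $\int|v_\theta(\cdot,s)|\,d\mu_\theta\le E|Z|/P(S'=s)$.

We now use Proposition 8.1.8 of Ambrosio et al. (2008). If a weakly continuous family of probability measures solves this equation with a smooth velocity that is integrable against $d\mu_\theta\,d\theta$, then the flow exists on the whole time interval for $\mu_0$-almost every starting point, and it carries $\mu_0$ to $\mu_\theta$.

So the solution of $\dot Y_\theta=v_\theta(Y_\theta,S')$, $Y_0=Z$, exists almost surely, and $(Y_\theta,S')$ has the law of $(Z_\theta,S')$. At $\theta=\pi/2$ this gives the required law and independence.

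By (11) and conditional Jensen, the left side of (10) is at most
$$E\big[(1+\|Z_\theta\|_J)^2|(\Sigma V)_L|^2\big].$$
Given $(Z,\bar Z,W')$, the record $S'$ has law $P_{Z+W'}$. Applying (8) to each of the $p$ components of $(\Sigma V)_L$ gives
$$E\big[|(\Sigma V)_L|^2\,\big|\,Z,\bar Z,W'\big]\le C\sum_Q|Q|^\alpha(1+\|Z+W'\|_Q)^2\Sigma_{LQ}^2 .$$
Cauchy–Schwarz and Lemma 2(c) now yield (10). ∎

**Theorem 2.** *Under Assumption I, for every step function $g$ and every nonempty $\mathcal T\subset[0,1)$,*
$$\mathcal I_g(r,\mathcal T)\le C\gamma^2\Lambda_{4\beta-2\alpha}(\mathcal T).$$

*Proof.* Consider first the records (9), and let $\tilde Z=Y_{\pi/2}$. The vector $W$ is independent of $(Z,\tilde Z,S')$. So the law of $S$ given $S'$ is $E[P_{Z+W}\mid S']$, while its unconditional law is $E[P_{\tilde Z+W}\mid S']$.

Use the joint convexity of $KL$, then (7), and integrate out $W$ by Lemma 2(c). This gives
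$$I(S;S')\le E\,KL(P_{Z+W}\|P_{\tilde Z+W})\le C\sum_J|J|^\alpha E\big[(1+\|Z\|_J+\|\tilde Z\|_J)^2\|Z-\tilde Z\|_J^2\big].$$
Apply Lemma 2(d) to the path $(Y_\theta)$, then Cauchy–Schwarz in $\theta$. Since $\|\dot Y_\theta\|_J^2\le\sum_Lw_{JL}^2|\dot Y_{\theta,L}|^2$, inequality (10) and Lemma 2(a) give
$$I(S;S')\le C\sum_{J,L,Q}|J|^\alpha w_{JL}^2|Q|^\alpha\Sigma_{LQ}^2\le C\sum_{L,Q}|L|^\alpha|Q|^\alpha\Sigma_{LQ}^2 .$$
By Lemma 1(c), the symmetry of $\Xi$, and $2ab\le a^2+b^2$, the last sum satisfies
$$\sum_{L,Q}(|L||Q|)^{2\beta-\alpha}\,\Xi_{LQ}^2\le\sum_L|L|^{4\beta-2\alpha}\sum_Q\Xi_{LQ}^2\le C\gamma^2\sum_{L\in\mathcal J^\circ}|L|^{4\beta-2\alpha}.$$

Now let $F_0\subset\mathcal T$ be finite and nonempty, and take $F=\{2^{-n}\lfloor2^nt\rfloor:t\in F_0\}$. Every interval of $\mathcal J$ meets $F_0$. Since $\Lambda_s\ge1$, we obtain
$$I(S;S')\le C\gamma^2\Lambda_{4\beta-2\alpha}(\mathcal T)\quad\text{for all }n.$$
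The trajectories are mean-square continuous, and $g$ is continuous almost everywhere. So the records at the rounded times converge in probability to the records on $F_0$. Mutual information is continuous on a fixed finite alphabet, so the bound holds for $F_0$. Taking the supremum over $F_0$ finishes the proof. ∎

### 3.3 Finiteness criterion and sampling rates

Write $\mathcal T_n=\{0,1/n,\dots,(n-1)/n\}$.

**Corollary 1.** *Let Assumption I hold, let $g$ be a step function, and put $s=4\beta-2\alpha$.*

*(a) $\mathcal I_g(r,\mathcal T)$ is finite if and only if $\Lambda_s(\mathcal T)$ is finite. In particular, $\mathcal I_g(r,[0,1))<\infty$ if and only if $s>1$.*

*(b) If $g$ has rank one, then $\mathcal I_g(r,\mathcal T)\asymp\gamma^2\Lambda_s(\mathcal T)$. For $\mathcal T=\mathcal T_n$ with $n\ge2$, this is of order $\gamma^2n^{1-s}$, $\gamma^2\ln n$ or $\gamma^2$ according as $s<1$, $s=1$ or $s>1$.*

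*Proof.* Combine Theorems 1 and 2 with $n_j([0,1))=2^j$ and $n_j(\mathcal T_n)=\min(2^j,n)$. ∎

**Remark 1.** The critical value of $s$ is the upper box dimension of $\mathcal T$, which can exceed its Hausdorff dimension. For instance, the countable set $\{1/k:k\ge2\}$ has $n_j\asymp2^{j/2}$. When $\beta=\alpha$, the information on this set is infinite exactly for $\alpha\le1/4$.

**Remark 2.** The power $\gamma^{2m}$ in Theorem 1 cannot be improved for all $\mathcal T$. If $\mathcal T$ is a single time and $g$ is two-valued, the information is at most the squared correlation of the two observations. That is at most $\gamma^{2m}$.

**Remark 3.** Rényi divergence of order $q$ is nondecreasing in $q$. For $0<q\le1$, it is at least $2q$ times the squared total variation distance (van Erven and Harremoës, 2014). So the Rényi mutual information of any order $q\ge1$ is infinite when $\Lambda_s(\mathcal T)=\infty$. When $\Lambda_s(\mathcal T)<\infty$ and $m=1$, it is of order $\gamma^2$ for each $q\in(0,1]$, with constants depending also on $q$ and $\mathcal T$. The lower bound comes from a single time, at which the two indicators of $G$ have covariance at least $\kappa^2\gamma$.

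## 4 Spatiotemporal models: the Gneiting class

Let $R_\zeta$ be the Matérn correlation function of index $\zeta$. The separable model $\gamma(r)R_\alpha(\tau)$ satisfies Assumption I with $\beta=\alpha$ whenever $0<\gamma(r)<1$. Taking $\alpha=1/2$ shows that the sojourn sets of two such correlated Ornstein–Uhlenbeck processes share infinite information, with logarithmic growth under sampling.

For an example with $\beta>\alpha$, take $\frac12\gamma_1(r)R_\beta(\tau)+\frac12\gamma_2(r)R_\alpha(\tau)$, where the spatial correlation $\gamma_1$ is positive and $\gamma_2$ is compactly supported. Assumption I holds for all $r$ beyond the support of $\gamma_2$.

We now turn to the nonseparable model used by Angulo and Ruiz-Medina (2022):
$$R(r,\tau)=\psi^{-d/2}\big(1+a'r^{2\eta}\psi^{-\eta}\big)^{-\varrho/(2\eta)},\qquad\psi=(1+a\tau^{2\alpha})^b. \tag{12}$$
We assume $a,a'>0$, $0<b,\eta\le1$, $0<\alpha<1$ and $0<\varrho<d$. The spatial correlation $\gamma(r)=(1+a'r^{2\eta})^{-\varrho/(2\eta)}$ has LRD parameter $\varrho$. Rescaling time changes only $a$, so the results apply to every bounded window.

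**Lemma 6.** *For every $r_0>0$, model (12) satisfies Assumption I with $\beta=\alpha$ and a single constant $A$ for all $r\ge r_0$.*

*Proof.* We first establish a criterion. Let $\Phi(u)=\int_{[0,\infty)}e^{-su}\mu(ds)$ be completely monotone, with
$$\Phi(0)\le1,\qquad-\Phi'(0)\ge c_0>0,\qquad\Phi''(0)\le C_0. \tag{13}$$
We claim that $\Phi(|t-t'|^{2\alpha})$ lies between two positive multiples of $M_\alpha$ on $[0,1]$, with constants depending only on $\alpha,c_0,C_0$.

The spectral density of $e^{-s|\tau|^{2\alpha}}$ is a symmetric stable density. It is comparable to $\min(s^{-1/(2\alpha)},s|\omega|^{-1-2\alpha})$ (Blumenthal and Getoor, 1960). By (13), the integral of $s\,\mu(ds)$ over $[c_0/4,4C_0/c_0]$ is at least $c_0/2$. So the spectral measure of $\Phi(|\tau|^{2\alpha})$ dominates a multiple of $(1+\omega^2)^{-\alpha-1/2}d\omega$. This gives the lower comparison.

On $|\omega|>1$, the spectral density is at most $C|\omega|^{-1-2\alpha}$, because $\int s\,d\mu\le C_0^{1/2}$. The set $|\omega|\le1$ has spectral mass at most one. For those $\omega$, the functions $e^{i\omega t}$ are uniformly bounded in $H^{\alpha+1/2}(0,1)$, so $\cos\omega(t-t')\preceq CM_\alpha$ on $[0,1]$. This gives the upper comparison and proves the claim.

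Now put $u=\tau^{2\alpha}$, $\psi(u)=(1+au)^b$ and $\vartheta=(1+a'r^{2\eta})^{-1}$. Then $R(r,\tau)=\gamma(r)\Phi_\vartheta(u)$ and $R(0,\tau)=\Phi_1(u)$, where
$$\Phi_\vartheta=\psi^{-(d-\varrho)/2}\,(1-\vartheta+\vartheta\psi^\eta)^{-\varrho/(2\eta)} .$$
This is a product of negative powers of Bernstein functions, so it is completely monotone. We have $\Phi_\vartheta(0)=1$ and $-\Phi_\vartheta'(0)=ab(d-\varrho+\vartheta\varrho)/2$. Also $\Phi_\vartheta''(0)$ is bounded for $\vartheta\in[0,1]$. The criterion therefore gives the comparison for $K_r/\gamma$.

For $K_0-K_r$, use Bernstein's theorem to write $(1+a'v^\eta)^{-\varrho/(2\eta)}=\int_{(0,\infty)}e^{-sv}\rho(ds)$, with $\rho$ a probability measure. For $\|\mathbf z\|=r$, the Gaussian Fourier integral gives
$$\Phi_1-\gamma\Phi_\vartheta=\int\!\!\int_{\mathbb R^d}(4\pi s)^{-d/2}\big(1-\cos\langle\mathbf k,\mathbf z\rangle\big)e^{-\psi\|\mathbf k\|^2/(4s)}\,d\mathbf k\,\rho(ds).$$
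This function is completely monotone in $u$, because $\psi$ is a Bernstein function. At $0$, its value is at most one and its second derivative is uniformly bounded. Its first derivative there is at most $-(1-\gamma(r_0))abd/2$. The criterion applies again. ∎

**Theorem 3.** *Consider model (12), with $0<\alpha<1$ and $0<\varrho<d$, and fix $r_0>0$. The following hold for $r\ge r_0$ and $n\ge2$, with constants independent of $r$ and $n$.*

*(a) For the untransformed scalar field, $\mathcal I_{\mathrm{id}}(r,\mathcal T_n)\asymp r^{-2\varrho}n$ and $\mathcal I_{\mathrm{id}}(r,[0,1))=\infty$.*

*(b) For its sojourn sets above any fixed level $\nu$,*
$$\mathcal I_{1_\nu}(r,\mathcal T_n)\asymp r^{-2\varrho}\times\begin{cases}n^{1-2\alpha},&\alpha<1/2,\\ \ln n,&\alpha=1/2,\\ 1,&\alpha>1/2.\end{cases}$$

*(c) For any $p$ and any step function $g$ of Hermite rank $m$, $\mathcal I_g(r,[0,1))=\infty$ if $\alpha\le1/2$. If $\alpha>1/2$, then*
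$$c\,r^{-2m\varrho}\le\mathcal I_g(r,[0,1))\le C\,r^{-2\varrho}.$$

*Proof.* We have $\gamma(r)\asymp r^{-\varrho}$ for $r\ge r_0$. Parts (b) and (c) thus follow from Lemma 6, Theorems 1 and 2, and Corollary 1.

For (a), restrict the kernels to $\mathcal T_n$. The Gaussian information is $-\frac12\sum_{k=1}^n\ln(1-\rho_k^2)$, where the $\rho_k$ are the eigenvalues of $K_0^{-1/2}K_rK_0^{-1/2}$. Assumption I with $\beta=\alpha$ gives
$$A^{-2}\gamma\le\frac{\rho_k}{1-\rho_k}\le A^2\gamma .$$
So each term is of order $\gamma^2$. Letting $n\to\infty$ gives the second assertion. ∎

**Remark 4.** Two Gaussian laws with infinite divergence are mutually singular, by the Feldman–Hájek dichotomy. By (a), the pair of complete curves in model (12) therefore has no density with respect to the product of its marginals, of Lancaster–Sarmanov form or otherwise. For $\alpha>1/2$, the pair of sojourn sets does have a density, by (c).

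**Remark 5.** The simulation in Angulo and Ruiz-Medina (2022) uses $\alpha=0.3$ and $\varrho=0.14$. For that model, the information between sojourn records on a fixed window is of order $r^{-0.28}n^{0.4}$. The spatial exponent is twice the one in their rank-one $\mathcal O$-bounds. The doubling already occurs at a single time, where the Gaussian information is $-\frac12\ln(1-\gamma^2)\sim\gamma^2/2$.

## 5 Conclusion

Under Assumption I, the information shared by two Gaussian sojourn sets factorizes, up to constants. One factor is the squared spatial correlation, and the other is a covering series of the observation times. In model (12), thresholding on a bounded interval turns infinite information into finite information exactly when $\alpha>1/2$. For $\alpha\le1/2$, a finite value is obtained on a time grid, and it diverges as the grid is refined.

Several questions remain open. For rank $m\ge2$, we have the finiteness criterion and the growth under sampling, but not the exact order in $\gamma$. For rank one, we have not shown that $\mathcal I_g/\gamma^2$ converges as $r\to\infty$. Rényi orders $q>1$ in the finite regime are not covered, nor are differentiable trajectories, including $\alpha=1$ in (12).
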